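\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\HS{{\rm HS}}
\def\hP{\widehat P}
\def\hQ{\widehat Q}
\def\cT{{\cal T}}
\def\bM{\mathbf M}
\def\bE{\mathbf E}
\def\bX{\mathbf X}
\def\vm{\mathbf m}
\def\ve{\mathbf e}
\def\ideal{{\rm (ideal)}}
\def\add{{\rm (add)}}
\def\topup{{\rm (TOPUP)}}

\begin{document}
\title{A Short Proof of the Error Bound for Iterative Projection\\ in Tensor Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The iTOPUP procedure of Han, Chen, Yang and Zhang estimates the loading spaces of a tensor time series by alternating projections with singular value decompositions of lagged cross products. We give a short, self-contained proof of their error bound, for every tensor order and every iterate. The initial estimator may have a large bias, but it fluctuates only at the ideal rate. All projections used by the algorithm are therefore close to deterministic ones, and the noise need not be bounded uniformly over projections. The proof also gives a sharper rate, removes a side condition, and shows that two iterations suffice. The iteration count in the original expectation bound has to be at least two, as we show by an example. A brief analysis of the companion procedure iTIPUP is included.
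\end{abstract}

\section{Introduction}

Factor models describe many time series through a few latent ones. When each observation is an array $\mathcal X_t\in\R^{d_1\times\cdots\times d_K}$, Chen, Yang and Zhang \cite{CYZ} use the model
\begin{equation}\label{model}
\mathcal X_t=\mathcal M_t+\mathcal E_t,\qquad
\mathcal M_t=\mathcal F_t\times_1A_1\times_2\cdots\times_KA_K,\qquad t=1,\dots,T,
\end{equation}
where $A_k\in\R^{d_k\times r_k}$ has rank $r_k$ and $\mathcal E_t$ is white noise. Their estimators of the column space of $A_k$, called TOPUP and TIPUP, are singular spaces of lagged cross products. Han, Chen, Yang and Zhang \cite{HCYZ} iterate these estimators, each time projecting the other modes onto their current estimates. Their main result, Theorem 3.1 there, says that the iterated TOPUP, or iTOPUP, attains the rate that would be available if the other loading spaces were known.

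The difficulty is that the projections depend on the data. In \cite{HCYZ} it is met by bounding the noise uniformly over all projections of the given ranks, and then showing that the iteration contracts.

In this paper we avoid the uniform bound. The lagged cross products are Lipschitz functions of the noise, and so is the initial estimator. By Gaussian concentration, that estimator lies within the ideal rate of some deterministic projection, which may be much further from the truth. Thus only three deterministic projections of the noise matter for each mode: one for the initialization, one for the first iteration, and one for all later iterations. For these, the same Lipschitz property reduces everything to a computation of variances.

{\it Related work.} The idea of applying Gaussian concentration to bilinear forms of a spectral projector, separately from its bias, is due to Koltchinskii and Lounici \cite{KL}; see Koltchinskii and Xia \cite{KX} for singular vectors. Our contribution is to use it to remove the dependence between the iterates and the data. Our perturbation lemma is a variant of the one-sided bounds of Cai and Zhang \cite{CZ} and of \cite[Lemma 4.1]{HCYZ}. The bias of singular spaces under nonisotropic noise is well known \cite{ZCW}, and the sharpness of the TOPUP rate is discussed in \cite{OY}. Higher order orthogonal iteration is analyzed by uniform bounds and contraction in \cite{ZX,LRYZ}. Barigozzi et al.\ \cite{BHLT} give conditions under which one projection step suffices for an estimator based on lag zero covariances, with fixed ranks and strong factors.

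Section \ref{sec:model} describes the procedures, Section \ref{sec:theory} states the results, Section \ref{sec:pert} gives the perturbation lemma, and Section \ref{sec:sum} concludes. The whole proof for iTOPUP consists of Appendix \ref{app:main} and the two short lemmas proved in Appendix \ref{app:lemmas}. Appendices \ref{app:tip} and \ref{app:ex} contain the supplements on iTIPUP and on the iteration count.

\section{Tensor Factor Model and Iterative Projection}\label{sec:model}

\subsection{Notation and preliminaries}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm, $\sigma_i(\cdot)$ for the $i$th largest singular value, $\otimes$ for the tensor product, $\odot$ for the Kronecker product, and ${\rm mat}_k$ for the mode-$k$ unfolding. All projections are orthogonal. Put
\[
d=\prod_kd_k,\quad r=\prod_kr_k,\quad d_{-k}=d/d_k,\quad r_{-k}=r/r_k,\quad d^*_{-k}=\sum_{j\ne k}d_jr_j .
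\]
When $k$ is understood, $X_t,M_t,E_t$ are the mode-$k$ unfoldings of $\mathcal X_t,\mathcal M_t,\mathcal E_t$. The vectorizations of these tensors form the columns of the $d\times T$ matrices $\bX$, $\bM=(\vm_t)$ and $\bE=(\ve_t)$. The letter $C$ denotes numerical constants, which do not depend on $K$.

\subsection{Estimating procedures}

The target is the projection $P_k$ onto the column space of $A_k$. Fix an integer $1\le h_0\le T/4$ and let
\[
{\rm TOPUP}_k=\bigg({\rm mat}_k\Big(\sum_{t>h}\frac{\mathcal X_{t-h}\otimes\mathcal X_t}{T-h}\Big),\ h=1,\dots,h_0\bigg).
\]
A column of this matrix is labelled by a lag, one index in mode $k$, and two indices in each other mode. With the columns ordered accordingly, define, for a list of matrices $Q=(Q_j)_{j\ne k}$,
\[
\Pi(Q)=I_{h_0d_k}\odot\bigodot_{j\ne k}(Q_j\odot Q_j).
\]
Let $\Psi_k(Q)$ be the projection onto the $r_k$ leading left singular vectors of ${\rm TOPUP}_k\,\Pi(Q)$. The iTOPUP iterates are
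\begin{equation}\label{alg}
\hP_k^{(0)}=\Psi_k(I,\dots,I),\qquad
\hP_k^{(m)}=\Psi_k\big(\hP_1^{(m)},\dots,\hP_{k-1}^{(m)},\hP_{k+1}^{(m-1)},\dots,\hP_K^{(m-1)}\big).
\end{equation}
Algorithm 1 of \cite{HCYZ} multiplies by orthonormal bases instead of projections, which gives the same left singular vectors. The iTIPUP iterates are also defined by \eqref{alg}, with ${\rm TOPUP}_k\,\Pi(Q)$ replaced by ${\rm TIPUP}_k(\odot_{j\ne k}Q_j)$, where
\[
{\rm TIPUP}_k(W)=\Big(\sum_{t>h}\frac{X_{t-h}WX_t^\top}{T-h},\ h=1,\dots,h_0\Big).
\]
For either procedure, let $L_k^{(m)}=\|\hP_k^{(m)}-P_k\|$ and $L^{(m)}=\max_kL_k^{(m)}$.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Notation}

All probabilities and expectations are conditional on the factor process. The size of the signal is measured by
\[
a_k^2=\Big\|\frac1T\sum_tM_tM_t^\top\Big\|,\quad b^2=\frac{\|\bM\|^2}T,\quad
\lambda_k^2=\frac{\sigma_{r_k}(\E\,{\rm TOPUP}_k)}{\sqrt{h_0}},\quad
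\lambda_k^{*2}=\frac{\sigma_{r_k}(\E\,{\rm TIPUP}_k(I))}{\sqrt{h_0}} .
\]
In \cite{HCYZ} the first two are written $\|\Theta^*_{k,0}\|_{\rm S}$ and $\|\Theta_{k,0}\|_{\rm op}$. With $\sigma$ the noise level in Assumption \ref{as} below, the rates of that paper are
\begin{align*}
R_k^{(0)}&=\frac{\sigma}{\lambda_k^2\sqrt T}\Big\{a_k\sqrt{d_kd_{-k}r_{-k}}+b\big(\sqrt{d_k}+\sqrt{d_{-k}r}\big)+\sigma\sqrt{d_k}\,d_{-k}+\sigma d_k\sqrt{d_{-k}/T}\Big\},\\
R_{k2}&=\frac{\sigma}{\lambda_k^2\sqrt T}\Big\{a_k\sqrt{r_k}\,r_{-k}+(b+\sigma)\big(\sqrt{d_k}+\sqrt{rr_{-k}}\big)+\sigma\sqrt{d_kr/T}\Big\},\\
R_k^\topup&=R_{k2}+(R_k^{(0)})^2,\qquad R_k^\ideal=R_{k2}+R_{k1}^2,\\
R_k^\add&=\frac{\sigma^2}{\lambda_k^2T}\Big(d^*_{-k}+\sqrt{d^*_{-k}d_kr_{-k}}\Big),
\end{align*}
where $R_{k1}$ is $R_k^{(0)}$ with $d_{-k}$ replaced by $r_{-k}$. Dropping the subscript $k$ from a rate means taking the maximum over $k$. We work with the simpler quantities
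\begin{gather*}
\ell_k=\frac{\sigma(b+\sigma)}{\lambda_k^2\sqrt T},\qquad \epsilon_k=\ell_k\sqrt{d_k},\qquad
\eta_k(q)=\frac{\sigma\sqrt{d_kq}\,(a_k+\sigma\sqrt q)}{\lambda_k^2\sqrt T},\\
\mu=\max_k\{\epsilon_k+\eta_k^2(r_{-k})\},\qquad \mu_0=\max_k\{\epsilon_k+\eta_k^2(d_{-k})\}.
\end{gather*}
Comparing term by term, and using $r\le d$, we have
\begin{equation}\label{compare}
\mu\le R^\ideal,\qquad \mu_0\le R^\topup,\qquad
\max\big\{\epsilon_k,\ \eta_k(d_{-k}),\ \ell_k\sqrt{d_{-k}r}\big\}\le R^{(0)} .
\end{equation}

\subsection{General error bounds}

The noise model is that of \cite{HCYZ}.

\begin{assumption}\label{as}
Given the factor process, $\ve_1,\dots,\ve_T$ are independent centered Gaussian vectors with ${\rm Cov}(\ve_t)\preceq\sigma^2I_d$.
\end{assumption}

\begin{theorem}\label{thm:main}
There are a numerical constant $C_1$ and a constant $C_K$ depending only on $K$ with the following property. If Assumption \ref{as} holds, $C_1R^{(0)}\le1$ and $C_K\mu\le1$, then with probability at least $1-\sum_ke^{-d_k}$ the iTOPUP iterates satisfy
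\[
L^{(0)}\le C_1\mu_0,\qquad L^{(1)}\le C_1\mu(1+C_K\mu_0),\qquad L^{(m)}\le C_1\mu\quad\text{for all }m\ge2 .
\]
\end{theorem}

This yields the bounds of \cite[Theorem 3.1]{HCYZ}, under the conditions stated there.

\begin{cor}\label{cor:main}
Let Assumption \ref{as} hold, and suppose that for some $0<\rho<1$,
\begin{equation}\label{cond}
C_1R^{(0)}\le(1-\rho)/4,\qquad C_K(R^\ideal+R^\add)\le\rho .
\end{equation}
Then, with probability at least $1-\sum_ke^{-d_k}$,
\begin{equation}\label{bound}
L^{(m)}\le2C_1\Big(\frac{1-\rho^m}{1-\rho}R^\ideal+\frac{\rho^m}2R^\topup\Big)\quad\text{for all }m\ge0 .
\end{equation}
Moreover, for every $m\ge2$,
\begin{equation}\label{mean}
\E L^{(m)}\le\frac{3C_1}{1-\rho}R^\ideal+\sum_ke^{-d_k}.
\end{equation}
For $m=1$, \eqref{mean} holds with $C_1$ replaced by a constant depending only on $K$.
\end{cor}

In \cite{HCYZ}, \eqref{mean} is asserted at $m=J:=\lfloor\log\kappa/\log(1/\rho)\rfloor$, where $\kappa=\max_kd_{-k}/r_{-k}$. Corollary \ref{cor:main} covers every $J\ge2$. The other two values must be excluded.

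\begin{proposition}\label{prop:J}
Whatever numerical constant $C_1$ and constants $C_K$ are chosen, there are models satisfying Assumption \ref{as} and \eqref{cond} with $J=0$, and others with $J=1$ and $K$ large, in which \eqref{mean} fails at $m=J$.
\end{proposition}

For iTIPUP, put $\zeta_k(q,n)=\sigma(a_k+\sigma\sqrt q)\sqrt{n/T}/\lambda_k^{*2}$. The rates of \cite{HCYZ} are
\[
R_k^{*(0)}=\zeta_k(d_{-k},d_k),\qquad R_k^{*\ideal}=\zeta_k(r_{-k},d_k),\qquad R_k^{*\add}=\zeta_k(r_{-k},d^*_{-k}).
\]

\begin{theorem}\label{thm:tip}
There are a numerical constant $C_1$ and a constant $C_K$ depending only on $K$ with the following property. If Assumption \ref{as} holds, $C_1\sqrt K R^{*(0)}\le\min_k\lambda_k^*/a_k$ and $C_K(R^{*\ideal}+R^{*\add})\le\rho<1$, then with probability at least $1-\sum_ke^{-d_k}$ the iTIPUP iterates satisfy
\[
L^{(0)}\le C_1R^{*(0)},\qquad L^{(m)}\le C_1\big(2R^{*\ideal}+\rho^mR^{*(0)}\big)\quad\text{for all }m\ge1 .
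\]
\end{theorem}

We have $\lambda_k^{*2}\le4a_k^2/3$ by the Cauchy--Schwarz inequality, and $\rho^JR^{*(0)}\le\kappa^{-1/2}R^{*(0)}\le R^{*\ideal}$ when $J\ge1$. So for each fixed $K$ this gives \cite[Theorem 3.2]{HCYZ}, with its expectation bound for $J\ge1$. Our first condition has $\lambda_k^*/a_k$ in place of its square, but it has a factor $\sqrt K$ that is absent there. We do not treat the mixed procedure of \cite[Theorem 3.3]{HCYZ}.

\subsection{Comparisons}

The proof for iTOPUP in \cite{HCYZ}, written out for $K=2$, starts from the TOPUP analysis of \cite{CYZ} and a refinement of it. It then bounds three noise terms uniformly over projections, each in two norms. This takes coverings of Kronecker products of low rank matrices, a splitting of the time axis, and Sudakov--Fernique estimates for products of Gaussian matrices. The deterministic theory of \cite{LRYZ} is also expressed through suprema of the noise over low rank directions, and leaves those suprema and the initial error to be bounded.

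The proof of Theorem \ref{thm:main} uses none of these. Its only nets are of Euclidean balls, and the three noise terms are separated only to compute variances. The bound for the initial estimator is proved along the way, and $R^\add$ never appears.

\section{A matrix perturbation bound}\label{sec:pert}

In the following lemma, $V$ is the right singular matrix of the signal \emph{before} projection. It therefore stays deterministic when $\Pi$ is random.

\begin{lemma}\label{lem:pert}
Let $U,V$ have $s$ orthonormal columns, let $\Lambda\succeq I_s$ be diagonal, and let $\Pi$ be a projection with $V^\top\Pi V\succeq\theta I_s$, $\theta>0$. If $\hP$ projects onto $s$ leading left singular vectors of $(U\Lambda V^\top+\Delta)\Pi$, then
\[
\theta\,\|\hP-UU^\top\|\le\|\Delta\Pi V\|+2\|\Delta\Pi\|^2 .
\]
\end{lemma}

\section{Summary}\label{sec:sum}

Under the condition that makes TOPUP a usable starting point, its error is deterministic up to the ideal rate. Projecting on a slightly wrong deterministic space costs only a constant factor in signal strength. Hence the first iteration of iTOPUP reaches the ideal rate, and the second makes the constant independent of the order of the tensor.

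\appendix

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:main}}\label{app:main}

The textbook facts (F1)--(F4) used in the appendices are stated in Appendix \ref{app:lemmas}. By scaling, let $\sigma=1$. We may assume that at most two of the $d_k$ equal 1, since otherwise $\sum_ke^{-d_k}>1$. Write $\ve_t=\Gamma_tz_t$, where $\|\Gamma_t\|\le1$ and $Z=(z_1,\dots,z_T)$ is a standard Gaussian matrix, and view every random quantity as a function of $Z$. By the definition of $\lambda_k$,
\[
Y_k:=\frac{{\rm TOPUP}_k}{\sqrt{h_0}\,\lambda_k^2}=U_k\Lambda_kV_k^\top+\Delta_k,\qquad \Lambda_k\succeq I_{r_k},\qquad U_kU_k^\top=P_k,
\]
where $U_k\Lambda_kV_k^\top$ is the singular value decomposition of $\E Y_k$, the noiseless version of $Y_k$. With $P=(P_j)_{j\ne k}$, the model gives $\Pi(P)V_k=V_k$.

Steps 1 and 2 bound $\Delta_kB$ for a deterministic matrix $B$. Step 3 shows that the initial estimator is nearly deterministic, and Step 4 follows the iterations.

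\medskip\noindent\underline{\bf Step 1.} \emph{The Lipschitz property.}
Let $\Omega_0=\{\|\bE\|\le8\sqrt{d+T}\}$. For $\|u\|,\|v\|\le1$, the variable $u^\top\bE v$ is centered Gaussian with variance at most 1. So (F1) gives $\P(\Omega_0^c)\le2\cdot9^{d+T}e^{-8(d+T)}\le e^{-5d}$.

For a unit vector $u\in\R^{d_k}$,
\[
\Big\|\sum_{t>h}(M_{t-h}^\top u)\vm_t^\top\Big\|_\HS\le\Big(\sum_t\|M_t^\top u\|^2\Big)^{1/2}\|\bM\|\le Ta_kb,
\]
so $\lambda_k^2\le4a_kb/3$. Also $a_k\sqrt{d/T}\le\lambda_k^2$, because $\eta_k(d_{-k})\le R^{(0)}\le1$. Hence $\sqrt{d/T}\le4b/3$, and $\|\bX\|\le C(b+1)\sqrt T$ on $\Omega_0$.

The $h$th block of ${\rm TOPUP}_k$ is a rearrangement of $\bX S_h\bX^\top/(T-h)$, where $S_h$ is a shift matrix of norm 1. Rearrangement preserves the Hilbert--Schmidt norm. Therefore, for $Z,Z'\in\Omega_0$,
\begin{equation}\label{lip}
\|Y_k(Z)-Y_k(Z')\|_\HS\le\frac{4(\|\bX(Z)\|+\|\bX(Z')\|)}{3T\lambda_k^2}\|Z-Z'\|_\HS\le C\ell_k\|Z-Z'\|_\HS .
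\end{equation}

\medskip\noindent\underline{\bf Step 2.} \emph{Deterministic projections of the noise.}
Fix $B$ with $\|B\|\le1$. We claim that, after removing from $\Omega_0$ a set of probability at most $e^{-5d_k}$,
\begin{equation}\label{fixed}
\|\Delta_kB\|\le C\{\epsilon_k+s_k(B)\},\qquad s_k^2(B):=\max_{\|u\|\le1}\E\|u^\top\Delta_kB\|^2 .
\end{equation}
Let $\mathcal N_k$ be a $1/4$-net of the unit ball of $\R^{d_k}$ with at most $9^{d_k}$ points. By \eqref{lip} and Lemma \ref{lem:osc}, we can remove such a set so that each function $\|u^\top\Delta_kB\|$, $u\in\mathcal N_k$, varies by at most $C\epsilon_k$ on what remains. The remaining set has probability greater than $1/4$. By Markov's inequality, each function is therefore at most $2s_k(B)$ somewhere on it. Now (F1) gives \eqref{fixed}.

Next we show that, for any list $Q$ of projections whose ranks have product $q$,
\begin{equation}\label{var}
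s_k(B)\le C\ell_k\|B\|_\HS,\qquad s_k(\Pi(Q))\le C\eta_k(q).
\end{equation}
The $h$th block of $\Delta_k$ is a rearrangement of $N_h/\{\sqrt{h_0}\lambda_k^2(T-h)\}$, where
\[
N_h=\sum_{t>h}\vm_{t-h}\ve_t^\top+\sum_{t>h}\ve_{t-h}\vm_t^\top+\sum_{t>h}\ve_{t-h}\ve_t^\top .
\]
In each sum the terms are martingale differences, so second moments add. Thus
\[
\|\langle N_h,W\rangle\|_{L^2}\le\|W^\top\bM\|_\HS+\|W\bM\|_\HS+\sqrt T\|W\|_\HS\le(2b+1)\sqrt T\|W\|_\HS .
\]
A vector $w$ with blocks $w_h$ has $\sum_h\|w_h\|\le\sqrt{h_0}\|w\|$, so $\|u^\top\Delta_kw\|_{L^2}\le C\ell_k\|w\|$. Squaring and summing over the columns $w$ of $B$ gives the first bound in \eqref{var}.

For the second, put $\widetilde Q=\odot_{j\ne k}Q_j$. Passing to $u^\top\Delta_k\Pi(Q)$ replaces the left factors in $N_h$ by $\widetilde QM_{t-h}^\top u$ or $\widetilde QE_{t-h}^\top u$, and the right factors by ${\rm vec}(M_t\widetilde Q)$ or ${\rm vec}(E_t\widetilde Q)$. We have
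\[
\sum_t\|M_t^\top u\|^2\le Ta_k^2,\quad \sum_t\|M_t\|_\HS^2\le Td_ka_k^2,\quad
\E\|\widetilde QE_t^\top u\|^2\le q,\quad \E\|E_t\widetilde Q\|_\HS^2\le d_kq .
\]
So the three sums have expected squared norms at most $Td_kqa_k^2$, $Td_kqa_k^2$ and $Td_kq^2$. This proves \eqref{var}.

\medskip\noindent\underline{\bf Step 3.} \emph{The initial estimator.}
Apply Step 2 with $B=I$ and $B=V_k$. By \eqref{compare}, if $C_1$ is large then on the resulting set
\[
\|\Delta_k\|\le C\{\epsilon_k+\eta_k(d_{-k})\}\le1/4,\qquad \|\Delta_kV_k\|\le C\epsilon_k .
\]
Lemma \ref{lem:pert} with $\Pi=I$ gives $L_k^{(0)}\le C\mu_0$.

On the same set, $\sigma_{r_k}(Y_k)\ge3/4$ and $\sigma_{r_k+1}(Y_k)\le1/4$. By (F3) and \eqref{lip}, $\hP_k^{(0)}$ is $C\ell_k$-Lipschitz there. Apply Lemma \ref{lem:osc} to the functions $u^\top\hP_k^{(0)}u$, $u\in\mathcal N_k$, removing one more set of probability at most $e^{-5d_k}$. By (F1), any two values of $\hP_k^{(0)}$ on the remaining set are within $C\epsilon_k$ of each other. Fix one of these values and call it $\bar P_k$. It is a \emph{deterministic} projection of rank $r_k$, and on the remaining set
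\begin{equation}\label{init}
\|\hP_k^{(0)}-P_k\|\le C_0\mu_0,\qquad \|\hP_k^{(0)}-\bar P_k\|\le C_0\mu,
\end{equation}
for a numerical constant $C_0\ge1$.

\medskip\noindent\underline{\bf Step 4.} \emph{The iterations.}
We compare the input of $\Psi_k$ with a deterministic reference list $Q$. In the first iteration $Q=(P_1,\dots,P_{k-1},\bar P_{k+1},\dots,\bar P_K)$, and afterwards $Q=P$.

Let $\dot\Pi(H)$ be the derivative of $\Pi$ at $Q$ in the direction $H=(H_j)_{j\ne k}$. Let $\cT$ be the span of the columns of all the matrices $\dot\Pi(H)V_k$, and $P_\cT$ the projection onto it. (This space serves only to keep $C_1$ free of $K$.) Since $V_k=\Pi(P)V_k$, the matrix $\dot\Pi(H)V_k$ is a linear function of $(H_jU_j)_{j\ne k}$. Hence
\[
\dim\cT\le r_kd^*_{-k}=d_{-k}r\sum_{j\ne k}\prod_{l\ne j,k}(d_lr_l)^{-1}\le K2^{4-K}d_{-k}r .
\]
Step 2 with $B=\Pi(Q)V_k$, $\Pi(Q)$ and $P_\cT$, together with \eqref{compare}, gives for both reference lists
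\begin{equation}\label{ref}
\|\Delta_k\Pi(Q)V_k\|+\|\Delta_k\Pi(Q)\|^2\le C\mu,\qquad
\|\Delta_kP_\cT\|\le C\big(\mu+\sqrt K\,2^{-K/2}R^{(0)}\big).
\end{equation}
We have removed nine sets from $\Omega_0$ for each $k$. What is left is an event $\Omega$ with $\P(\Omega^c)\le10\sum_ke^{-5d_k}\le\sum_ke^{-d_k}$. The rest of the proof is deterministic, on $\Omega$.

Let $\delta\ge\mu$, and let $\hQ$ be a list of projections with $\max_j\|\hQ_j-Q_j\|\le\delta$. Along the segment from $Q$ to $\hQ$, the product $\Pi$ has fewer than $2K$ varying factors, each of norm at most 1. So $\Pi(\hQ)-\Pi(Q)$ and $\dot\Pi(\hQ-Q)$ have norms at most $2K\delta$, and by Taylor's formula they differ by at most $2K^2\delta^2$. As $\|\Delta_k\|\le1$,
\begin{align}
\|\Delta_k\{\Pi(\hQ)-\Pi(Q)\}\|&\le2K\delta,\notag\\
\|\Delta_k\{\Pi(\hQ)-\Pi(Q)\}V_k\|&\le2K\delta\|\Delta_kP_\cT\|+2K^2\delta^2.\label{taylor}
\end{align}
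The identity $P_j\hQ_jP_j=P_j-P_j(P_j-\hQ_j)^2P_j$ and $V_k=\Pi(P)V_k$ give
\[
V_k^\top\Pi(\hQ)V_k\succeq\theta(\hQ)I,\qquad \theta(\hQ):=\prod_{j\ne k}\big(1-\|\hQ_j-P_j\|^2\big)^2 .
\]
Insert these bounds and \eqref{ref} in Lemma \ref{lem:pert}. Since $K^{3/2}2^{-K/2}\le C(3/4)^K$, we obtain, after enlarging the numerical constant $C_0$,
\begin{equation}\label{key}
\theta(\hQ)\,\|\Psi_k(\hQ)-P_k\|\le C_0\big\{\mu+(3/4)^KR^{(0)}\delta+K^2\delta^2\big\}.
\end{equation}

Take $C_1\ge8C_0$, so that $C_0\mu_0\le2C_0R^{(0)}\le1/4$. Put
\[
g=(1-C_0^2\mu_0^2)^{-2K}\le(4/3)^K,\qquad \delta=6gC_0\mu .
\]
For $C_K$ large enough we have $g\le1+C_K\mu_0$ and, because $C_K\mu\le1$, also $K^2\delta^2\le\mu\le1/4$. Then $(1-\delta^2)^{2K}\ge1/2$, and the right side of \eqref{key} is at most $3C_0\mu$.

We now show, by induction over the successive updates in \eqref{alg}, that each has error at most $\delta$. By \eqref{init} and the induction hypothesis, its input $\hQ$ is within $\delta$ of the reference list, so \eqref{key} applies. In the first iteration $\theta(\hQ)\ge1/(2g)$, and the error is at most $6gC_0\mu=\delta$. In later iterations $\theta(\hQ)\ge1/2$, and the error is at most $6C_0\mu\le\delta$. These two bounds and \eqref{init} prove Theorem \ref{thm:main}.\qed

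\begin{proof}[Proof of Corollary \ref{cor:main}]
By \eqref{compare}, condition \eqref{cond} implies the hypotheses of Theorem \ref{thm:main}, with $C_K\mu\le\rho$. So $L^{(0)}\le C_1R^\topup$, $L^{(1)}\le C_1(R^\ideal+\rho R^\topup)$, and $L^{(m)}\le C_1R^\ideal$ for $m\ge2$. This gives \eqref{bound}. The bounds in expectation follow because $L^{(m)}\le1$ always and, for $m=1$, because $\mu_0\le2$.
\end{proof}

\section{Proof of Theorem \ref{thm:tip}}\label{app:tip}

Here we keep the contraction scheme of \cite{HCYZ}, but obtain all its noise bounds from one scalar inequality. Let $\sigma=1$, fix $k$, and write
\[
\frac{{\rm TIPUP}_k(W)}{\sqrt{h_0}\lambda_k^{*2}}=S(W)+D(W),\qquad D(W)=h_0^{-1/2}\big(D_1(W),\dots,D_{h_0}(W)\big),
\]
where $S(W)$ is the noiseless version. Then $\sigma_{r_k}(S(I))=1$.

\medskip\noindent\underline{\bf Step 1.} \emph{The noise.}
Let $\|u\|,\|v\|,\|W\|\le1$ and ${\rm rank}(W)\le q$. Then $\lambda_k^{*2}(T-h)u^\top D_h(W)v$ is the sum of a linear form in $Z$ of variance at most $4Ta_k^2$ and a centered quadratic form. The matrix of the latter has spectral norm at most 1 and Hilbert--Schmidt norm at most $\sqrt{Tq}$. By (F4) and $\lambda_k^{*2}\le4a_k^2/3$, for $n\ge2$ and $\zeta=\zeta_k(q,n)$,
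\[
\|u^\top D_h(W)v\|_{L^n}\le C\{\zeta+n/(T\lambda_k^{*2})\}\le C(\zeta+\zeta^2).
\]
If $\xi_h$ is the largest absolute value among at most $c^n$ such variables, then $\|\xi_h\|_{L^n}\le Cc(\zeta+\zeta^2)$. By the inequalities of Minkowski and Markov, with probability at least $1-e^{-2n}$,
\begin{equation}\label{rms}
\Big(h_0^{-1}\sum_h\xi_h^2\Big)^{1/2}\le Cc(\zeta+\zeta^2).
\end{equation}
Note that $\|D(W)\|^2\le h_0^{-1}\sum_h\|D_h(W)\|^2$, and put $P_{-k}=\odot_{j\ne k}P_j$. Letting $u,v$ range over $1/4$-nets, with $n=2d_k$ and $c=9$, we get, for a numerical constant $C_0$,
\[
4\|D(I)\|\le C_0R^{*(0)},\qquad 4\|D(P_{-k})\|\le C_0R^{*\ideal}.
\]
Next let $W=\odot_{j\ne k}F_jG_j^\top$, where $F_j,G_j\in\R^{d_j\times2r_j}$ have norm at most 1. The form $u^\top D_h(W)v$ is $2K$-linear in $(u,v,(F_j),(G_j))$. Use (F1) and \eqref{rms} with $n=2d_k+4d^*_{-k}$, $c=1+8K$ and $q=2^Kr_{-k}$. For $C_K$ large, this gives $\|D(W)\|\le\rho/(8K)$ for all such $W$ at once. The three bounds fail with probability at most $3e^{-4d_k}\le e^{-d_k}$.

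\medskip\noindent\underline{\bf Step 2.} \emph{The iterations.}
The leading projection $\hP$ of $S(W)+D(W)$ satisfies $\|(I-\hP)S(W)\|\le2\|D(W)\|$. So its error is at most $4\|D(W)\|$ whenever $\sigma_{r_k}(S(W))\ge1/2$. In particular $L^{(0)}\le C_0R^{*(0)}$.

Suppose the inputs $\hQ_j$ of an update have errors at most $L\le3C_0R^{*(0)}$, and let $W=\odot_{j\ne k}\hQ_j$. We have $M_t=M_tP_{-k}$ and $\|P_{-k}-P_{-k}WP_{-k}\|\le KL^2$. So for $C_1\ge5C_0$,
\[
\|S(W)-S(I)\|\le\frac{4a_k^2}{3\lambda_k^{*2}}KL^2\le\frac12 .
\]
Changing one factor at a time writes $(W-P_{-k})/L$ as a sum of $K-1$ products of the form treated in Step 1. The new error is therefore at most $C_0R^{*\ideal}+\rho L/2$. The sequence $\delta_m=C_0(2R^{*\ideal}+\rho^mR^{*(0)})$ decreases, starts at or below $3C_0R^{*(0)}$, and satisfies $C_0R^{*\ideal}+\rho\delta_{m-1}/2\le\delta_m$. Induction over the updates gives $L^{(m)}\le\delta_m$.\qed

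\section{Proof of Proposition \ref{prop:J}}\label{app:ex}

Fix $K\ge2$ and a small $\beta>0$. Let $d_k=p\to\infty$, $r_k=h_0=\sigma=1$ and $T=\lceil p^{2K-1}/\beta\rceil$. Take orthonormal $u,v\in\R^p$, put $w=(u+v)/\sqrt2$, and let
\[
\mathcal M_t=u^{\otimes K},\qquad {\rm Cov}(\ve_t)=\tfrac12\big\{I_d+(I_p-ww^\top)^{\odot K}\big\}.
\]
Then $a_k=b=\lambda_k=1$, $\kappa=p^{K-1}$, $R^{(0)}\to\sqrt\beta$, $R^\add=o(\mu)$, and $R^\ideal\sim\mu\sim2\sqrt{p/T}\sim2\sqrt\beta/\kappa$. Choose $\beta$ small, independently of $K$. For large $p$, Appendix \ref{app:main} then applies, and \eqref{cond} holds in two cases: $K=2$ with $\rho=1/(2\kappa)$, where $J=0$; and any $K$ with $\rho=\kappa^{-2/3}$, where $J=1$. The variables below have polynomially bounded second moments, so $\Omega^c$ contributes $o(\mu)$ to their means.

\medskip\noindent\underline{\bf The case $J=0$.}
Let $G=Y_kY_k^\top$. The parts of $\Delta_k$ that are linear and quadratic in $Z$ are centered and uncorrelated. As in Step 2 of Appendix \ref{app:main}, for every $K$,
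\[
\E\,v^\top Gu=\frac{\E(v^\top E_1E_1^\top u)\,\E\|\ve_1\|^2}{T-1}+O(d/T)\to-\frac\beta4,
\]
because $\E(v^\top E_1E_1^\top u)=-(p-1)^{K-1}/4$ and $\E\|\ve_1\|^2\sim p^K$. On the other hand, $v^\top Gu=v^\top(GP_k-P_kG)u$, and $G$ commutes with $\hP_k^{(0)}$. So $|v^\top Gu|\le2\|G\|L_k^{(0)}\le4L_k^{(0)}$ on $\Omega$. Hence $\liminf\E L_k^{(0)}\ge\beta/16$, whereas the right side of \eqref{mean} tends to zero.

\medskip\noindent\underline{\bf The case $J=1$.}
By the last bound and Step 3 of Appendix \ref{app:main}, $\beta/20\le\|\bar P_k-P_k\|\le1/4$ for large $p$. Put $\bar\Pi=\Pi(\bar P_2,\dots,\bar P_K)$. Then
\[
(3/4)^K\le\bar\theta:=\|\bar\Pi V_1\|^2\le(1-\beta^2/400)^{2K-2}.
\]
Here $\dim\cT\le Kp$, so \eqref{fixed} and \eqref{var} show that $\|\Delta_1\bar\Pi\|$ and $\|\Delta_1P_\cT\|$ are $O(\mu)$ on $\Omega$. Apply \eqref{exact} below to the first update, and use \eqref{taylor} with $\delta=O(\mu)$. On $\Omega$ this gives
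\[
\bar\theta L_1^{(1)}\ge\|\xi\|-O(\mu^2),\qquad \xi=(I-P_1)\Delta_1\bar\Pi V_1 .
\]
Since ${\rm Cov}(\ve_t)\succeq I/2$, the quadratic part of $\xi$ alone gives $\E\|\xi\|^2\ge\bar\theta(p-1)/(4T)$. By (F4) and the inequalities of Minkowski and H\"older, $\E\|\xi\|\ge(\E\|\xi\|^2)^{1/2}/9$. Thus $\E L_1^{(1)}\ge(1-o(1))R^\ideal/(36\sqrt{\bar\theta})$, which contradicts \eqref{mean} when $K$ is large.\qed

\section{Technical Lemmas}\label{app:lemmas}

We use the following textbook facts, in which $Z$ is a standard Gaussian vector. Theorem \ref{thm:main} needs only the first three.

\begin{itemize}
\item[(F1)] \emph{Nets} \cite[Chapter 4]{Ver}. The unit ball of a $p$-dimensional normed space has an $\varepsilon$-net of at most $(1+2/\varepsilon)^p$ points. If $\mathcal N$ is a $1/4$-net of the Euclidean ball, then $\|B\|\le2\max_{u\in\mathcal N}\|u^\top B\|$, and $\|B\|\le2\max_{u\in\mathcal N}|u^\top Bu|$ for symmetric $B$. The norm of an $n$-linear form is at most twice its largest absolute value on a product of $1/(2n)$-nets, as one sees by changing one argument at a time.
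\item[(F2)] \emph{Gaussian concentration} \cite[Theorem 5.6]{BLM}. If $f$ is $\ell$-Lipschitz, then $\P\{|f(Z)-\E f(Z)|>\ell x\}\le2e^{-x^2/2}$ for $x>0$.
\item[(F3)] \emph{Wedin's theorem} \cite{Wed}. If $\sigma_s(Y)>\sigma_{s+1}(Y')$, the projections onto the $s$ leading left singular vectors of $Y$ and $Y'$ differ in norm by at most $\|Y-Y'\|/\{\sigma_s(Y)-\sigma_{s+1}(Y')\}$.
\item[(F4)] \emph{Quadratic forms.} For $n\ge2$, $\|c^\top Z+Z^\top BZ-{\rm tr}\,B\|_{L^n}\le C\{\sqrt n(\|c\|+\|B\|_\HS)+n\|B\|\}$, by the Hanson--Wright inequality \cite[Theorem 6.2.1]{Ver}. Every polynomial $f$ of degree at most two satisfies $\|f(Z)\|_{L^4}\le3\|f(Z)\|_{L^2}$ \cite[Chapter 5]{Jan}.
\end{itemize}

\begin{lemma}\label{lem:osc}
Let $p\ge1$, and let at most $9^p$ real functions be $\ell$-Lipschitz on a Borel subset $D$ of a Euclidean space. There is $D'\subset D$ with $\P(Z\in D\setminus D')\le e^{-5p}$ on which each of them varies by at most $8\ell\sqrt p$.
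\end{lemma}

\begin{proof}
Extend each function $f$ to the $\ell$-Lipschitz function $\tilde f(x)=\inf_{y\in D}\{f(y)+\ell\|x-y\|\}$ on the whole space. Remove the points where $|\tilde f-\E\tilde f(Z)|>4\ell\sqrt p$ for some $f$. By (F2), they have probability at most $2\cdot9^pe^{-8p}\le e^{-5p}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pert}]
Put $W=(U\Lambda V^\top+\Delta)\Pi$ and $\hP^\perp=I-\hP$. Then $\|\hP^\perp W\|=\sigma_{s+1}(W)\le\|\Delta\Pi\|$ and $\|\hP^\perp WW^\top\|=\sigma_{s+1}^2(W)\le\|\Delta\Pi\|^2$. Since $W\Pi=W$, we have
\[
WV\Lambda=WW^\top U-W(\Delta\Pi)^\top U .
\]
Multiply by $\hP^\perp$ on the left and by $\Lambda^{-1}$ on the right to get
\begin{equation}\label{exact}
\big\|\hP^\perp\big(U\Lambda V^\top\Pi V+\Delta\Pi V\big)\big\|=\|\hP^\perp WV\|\le2\|\Delta\Pi\|^2 .
\end{equation}
The lemma follows, because $\|(\Lambda V^\top\Pi V)^{-1}\|\le1/\theta$ and $\|\hP^\perp U\|=\|\hP-UU^\top\|$.
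\end{proof}

\end{document}
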